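# Near-Optimal Risk-Aware Transfer by Superposition of Random Source Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successor features and generalized policy improvement (GPI) let a risk-aware agent improve on its source policies in a new task, but they do not make it optimal. We ask how many source tasks must be solved before every target task can be solved without further learning. We study KL-regularized, risk-aware control with $d$ reward features and prove a superposition principle. The optimal value function of every task in the Euclidean unit ball is within $\varepsilon$ of a signed sum of the optimal value functions of randomly drawn source tasks. The coefficients are explicit and do not depend on the environment. If $\Lambda$ bounds the risk sensitivity and the inverse temperature, then $d\,\varepsilon^{-O(\Lambda^2)}$ sources suffice, up to a logarithmic factor, and they also yield an $\varepsilon$-optimal policy for every target. GPI can require exponentially many sources for the same guarantee. At accuracy $1/(2\Lambda)$, the exponent $\Lambda^2$ is optimal among all linear representations, up to logarithms. Finally, we show that a smooth iterated shortfall utility admits linear successor features of polynomial dimension if and only if it is real analytic.

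## 1 Introduction

An agent trained by *reinforcement learning* (RL) is often deployed with a different goal from the one it was trained on. When mistakes are costly, it should adapt without new trial and error, and it should take the variability of its return into account. *Successor features* (SF) address the first requirement [1]. *Generalized policy evaluation* (GPE) computes the values of stored policies on a new task, and *generalized policy improvement* (GPI) produces a policy at least as good as each of them. Gimelfarb, Barreto, Sanner and Lee [2] addressed the second. They proved GPI for the entropic utility and implemented GPE through the mean and covariance of the feature return.

Their work leaves two questions. The first concerns *optimality*. Their loss bound is proportional to the distance from the target to the nearest source. Making it small for all targets requires a net of the task space, whose size is exponential in the number of features. The second concerns *other utilities*. They note that GPI extends to iterated risk measures [3], and they leave GPE for these objectives open.

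We approach both questions with one idea. GPI combines source values by a maximum. We combine them by a sum with coefficients of both signs, chosen so that the errors of different sources cancel.

**Contributions.**

- For KL-regularized risk-aware control, polynomially many random source tasks give $\varepsilon$-accurate values and $\varepsilon$-optimal policies on all targets (Theorem 1). The library is linear in the feature dimension and logarithmic in the size of the MDP. For the value of any one target at any one state, its size depends on neither.
- GPI needs $\exp(\Omega(\varepsilon^{-1/2}))$ source policies for the same objective, however they are chosen (Proposition 1).
- The exponent in Theorem 1 is quadratic in the risk and regularization scale. This is nearly optimal for every linear representation, even one designed for the given MDP (Theorem 2).
- Among smooth iterated shortfall utilities, those with polynomial-dimensional linear GPE are exactly the real analytic ones (Theorem 3).

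**Related Work.** Convex coverage sets make GPI optimal, but they come with no polynomial size bound [4]. Optimal solutions compose exactly in linearly solvable or deterministic problems, for special families of tasks [5, 6]. Under general dynamics, averaging soft value functions leaves an error governed by the divergence between the source policies [7]. Hunt et al. [8] and Adamczyk et al. [9] identify the exact correction, which solves a Bellman equation that depends on the target. These composition results are the closest to ours.

Ollivier [10] shows that the SFs of a single reference policy are optimal to first order in the inverse temperature. Theorem 1 reaches every accuracy at every fixed temperature. Universal value functions [11] postulate a low-rank factorization between states and tasks, and we prove that one exists. Exact forward-backward factorizations, by contrast, need dimension at least the number of state-action pairs [12]. Distributional successor measures [13] evaluate static risk criteria for a fixed policy. Table 1 summarizes the comparison.

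| | General dynamics | Risk-aware | Any accuracy | Any accuracy from a polynomial library |
|---|:-:|:-:|:-:|:-:|
| Exact composition [5, 6] | ✗ | ✗ | special tasks | special tasks |
| Averaging, first-order SFs [7, 10] | ✓ | ✗ | ✗ | ✗ |
| SFs with coverage sets [1, 4] | ✓ | ✗ | ✓ | ✗ |
| Risk-aware GPI with exact evaluation [2] | ✓ | ✓ | ✓ | ✗ |
| **Superposition (regularized objective)** | ✓ | ✓ | ✓ | ✓ |

*Table 1: Guarantees for transfer without learning on the target task.*

Our proofs borrow several ideas. Adding Gaussian noise and extrapolating it away is the SIMEX principle [14]. Exponential weights on Gaussian samples appear as positive random features [15]. Lemmas 1, 2 and 4 adapt the BMO method for quadratic backward equations [16, 17, 18], and Lemma 7 uses the pattern matrix method [19].

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition function $P$, times $h=0,\dots,T$ and discount $\gamma\in(0,1]$. Put $N=|\mathcal S||\mathcal A|(T+1)$. A *task* is a vector $w\in\mathbb R^d$, with reward $r_w(s,a,s')=\phi(s,a,s')^\top w$.

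Features are normalized in the Euclidean norm. If $\gamma=1$, we assume $\|\sum_{t=h}^T\phi_t\|\le1$ along every feasible trajectory from every $(h,s)$. If $\gamma<1$, we assume $\|\phi\|\le1-\gamma$. *Target* tasks satisfy $\|w\|\le1$.

### 2.2 Regularized Utility Maximization

A *utility* is a $C^2$ function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u'>0$. The *shortfall value* $\rho_u[X]$ is the unique $v$ with $\mathbb E\,u(X-v)=0$ [20, 21]. It is monotone and cash invariant. Taking $u(x)=x$ gives the mean. Taking $u(x)=(e^{\beta x}-1)/\beta$ gives the entropic utility $\beta^{-1}\log\mathbb Ee^{\beta X}$.

For $\Lambda\ge1$, we call $u$ **$\Lambda$-regular** if $\lambda=u''/u'$ satisfies $|\lambda|\le\Lambda$ on $\mathbb R$ and extends holomorphically, with the same bound, to $\{z\in\mathbb C:\operatorname{dist}(z,[-2,2])<1/\Lambda\}$. The entropic utility has $\lambda\equiv\beta$, so it is $\Lambda$-regular when $|\beta|\le\Lambda$. Concavity is not required.

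Fix a Markov reference policy $\pi_0$ and an inverse temperature $\eta>0$. We suppress time indices on policies. The values of a policy $\pi$ are zero at time $T+1$ and satisfy

$$Q_h^{w,\pi}(s,a)=\rho_u\big[r_w(s,a,s')+\gamma V_{h+1}^{w,\pi}(s')\big],\qquad V_h^{w,\pi}(s)=\mathbb E_{a\sim\pi}Q_h^{w,\pi}(s,a)-\tfrac1\eta\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big).$$

By monotonicity and the Gibbs variational principle, the optimal values satisfy

$$Q_h^w(s,a)=\rho_u\big[r_w(s,a,s')+\gamma V_{h+1}^w(s')\big],\qquad V_h^w(s)=\tfrac1\eta\log\mathbb E_{a\sim\pi_0}e^{\eta Q_h^w(s,a)}.\tag{1}$$

The optimal policy is $\pi^w=\pi_0e^{\eta A^w}$, where $A^w=Q^w-V^w$. We also allow $\eta=0$ in (1), meaning $V^w=\mathbb E_{a\sim\pi_0}Q^w$. This case is risk-aware *evaluation* of $\pi_0$.

### 2.3 Transfer Learning

A transfer method solves a library of source tasks before it sees the target. It must then act without solving (1) again. Given source policies $\pi_1,\dots,\pi_m$, the regularized form of GPI [8] plays

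$$\pi(a|s)\propto\pi_0(a|s)\exp\big(\eta\max_iQ_h^{w,\pi_i}(s,a)\big).\tag{2}$$

We measure the size of a linear representation by the **$\varepsilon$-rank** $\mathrm{rk}_\varepsilon$. This is the least $r$ for which there are maps $\psi,\theta$ into $\mathbb R^r$ with

$$|Q_h^w(s,a)-\psi(h,s,a)^\top\theta(w)|\le\varepsilon\qquad\text{for all }h,s,a\text{ and all targets }w.$$

Both maps are arbitrary and may depend on the MDP. Ordinary SFs show that $\mathrm{rk}_0\le d$ when $u(x)=x$ and $\eta=0$.

## 3 Risk-Aware Transfer by Superposition

### 3.1 A Motivating Example

Take $\gamma=\eta=T=1$, actions $\pm1$, uniform $\pi_0$, and the entropic utility with $\beta\in[-1,0]$. At the initial state $s_0$, action $-1$ ends the episode, and action $+1$ leads to a uniformly random state $j\in\{1,\dots,d\}$. In state $j$, action $a$ emits the feature $ae_j$. All other features vanish.

To value action $+1$ correctly, GPI needs a single source policy that behaves well in most of the states $j$ at once. Few targets share such a policy.

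**Proposition 1.** *In this MDP, for every library of fewer than $\frac12e^{d/8}$ policies, there is a target on which the GPI policy (2) loses at least $1/(200d^2)$ at $s_0$.*

Taking $d=\lfloor(400\varepsilon)^{-1/2}\rfloor$ shows that GPI needs $\exp(\Omega(\varepsilon^{-1/2}))$ sources to be $\varepsilon$-optimal, even with exact evaluation. The method below needs only $\mathrm{poly}(1/\varepsilon)$ on the same instances. Proposition 1 is proved in Appendix A.4.

### 3.2 Values and Policies from Random Sources

For an integer $k\ge1$ and $j=0,\dots,k$, set

$$M=6\sqrt k,\qquad \sigma_j=\frac{1+j/k}{1024\,\Lambda M},\qquad \omega_j=\prod_{\substack{0\le i\le k\\ i\ne j}}\frac{k+i}{i-j},\qquad B=e^{4/\sigma_0^2},\qquad n=\lceil B^3\rceil.$$

A *batch* consists of independent source tasks $g_{ji}\sim\mathcal N(0,\sigma_j^2I_d)$, for $0\le j\le k$ and $1\le i\le n$, each solved by (1). For a target $w$, its estimate is

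$$\hat Q^w=\sum_{j,i}c_{ji}(w)\,Q^{g_{ji}},\qquad c_{ji}(w)=\frac{\omega_j}{n}\min\Big\{B,\ \exp\frac{g_{ji}^\top w-\|w\|^2/2}{\sigma_j^2}\Big\}.\tag{3}$$

Define $\hat V^w$ and $\hat A^w$ with the same coefficients. The exponential weight shifts the mean of the sources to $w$, and the signed weights $\omega_j$ extrapolate their noise level to zero. Given $\Lambda$ and $k$, the coefficients use no information about $P,\phi,\pi_0,u,\eta,\gamma$ or $T$.

Let $\bar w$ be $w$ with each coordinate rounded toward zero to a multiple of $\varepsilon/(4\sqrt d)$. We write $\mathbf E$ for expectation over Gaussian draws. Our main result is the following.

**Theorem 1 (Superposition).** *There is an absolute constant $C$ with the following property. Let $u$ be $\Lambda$-regular, $0\le\eta\le\Lambda$, and $0<\varepsilon\le1/(2\Lambda)$. Let $k$ be the least integer with $48\cdot4^{-k}\le\varepsilon/128$. Then a batch contains at most $\varepsilon^{-C\Lambda^2}$ tasks, and:*

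*(a) For every target $w$ and every $(h,s,a)$, one batch satisfies $\mathbf E|\hat Q_h^w(s,a)-Q_h^w(s,a)|\le\varepsilon$.*

*Now draw an odd number $K\ge C\big(d\log(1/\varepsilon)+\log(2N/\delta)\big)$ of independent batches, indexed by $b$. With probability at least $1-\delta$, the following hold simultaneously for all targets $w$ and all $h,s,a$.*

*(b) $\big|\frac1K\sum_b\hat Q_h^{\bar w,b}(s,a)-Q_h^w(s,a)\big|\le\varepsilon$.*

*(c) If $\eta>0$, the policy $\hat\pi\propto\pi_0\exp\big(\eta\operatorname{median}_b\hat A^{\bar w,b}\big)$ satisfies $V_h^{w,\hat\pi}(s)\ge V_h^w(s)-\varepsilon$.*

In particular,

$$\mathrm{rk}_\varepsilon\le(d+\log N)\,\varepsilon^{-O(\Lambda^2)}.\tag{4}$$

The loss in (c) has no term for the distance between source and target, and no factor of the horizon. Since $\eta A^g=\log(\pi^g/\pi_0)$, the policy can be computed from the log-probabilities of the source policies alone. Part (a) also tolerates inexact sources. We have $\mathbf E\sum|c_{ji}|\le8^k=O(\varepsilon^{-3/2})$, so source errors of size $\varepsilon^{5/2}$ add only $O(\varepsilon)$.

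The proof first shows that values are analytic in the reward, with a radius independent of the horizon. This is not enough by itself, since interpolation at degree $\log(1/\varepsilon)$ in $d$ variables uses superpolynomially many points. Gaussian sources avoid this cost. Their norms grow with $d$, but their return on each fixed trajectory is small. The main work is to control the rare trajectories on which it is large, in a norm strong enough to bound the loss of a policy. The proof is in Appendices A.1–A.3.

### 3.3 The Cost of Risk Sensitivity and Low Temperature

The exponent in (4) grows with $\Lambda$. No other choice of sources or learned features removes this growth.

**Theorem 2 (Lower bounds).**

*(a) There is an absolute $c>0$ such that, for all large $\Lambda$, some MDP with entropic utility, $\eta=-\beta=\Lambda$ and $d+\log N=O(\Lambda^2)$ has*
$$\mathrm{rk}_{1/(2\Lambda)}\ge\exp(c\Lambda^2/\log^2\Lambda).$$

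*(b) Fix $u$ and $\eta=\Lambda$. If $\mathrm{rk}_\varepsilon=O\big((d+\log N)\varepsilon^{-p}\big)$ uniformly over MDPs and $\varepsilon\le1/2$, then $p\ge0.3\Lambda-3$.*

For the instances in (a), the bound (4) is $\exp(O(\Lambda^2\log\Lambda))$. Random sources therefore attain the best exponent up to logarithmic factors.

The Euclidean normalization is also needed. If we only require all returns to lie in $[-1,1]$, the same construction has $\frac14$-rank doubly exponential in $\Lambda$, with $d+\log N=e^{O(\Lambda)}$. These claims are proved in Appendices A.4 and A.5.

### 3.4 Generalized Policy Evaluation for Iterated Utilities

Now take $\eta=0$. We say that $u$ **admits polynomial GPE** if for every $R>0$ there is a $p$ such that, for every MDP, policy $\pi_0$ and $\varepsilon\le1/2$, the $\varepsilon$-rank over the targets $\|w\|\le R$ is at most $((d+\log N)/\varepsilon)^p$.

**Theorem 3 (Characterization).** *A utility admits polynomial GPE if and only if it is real analytic on $\mathbb R$.*

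Iterated risk generally depends on when uncertainty is resolved, and the entropic family is essentially the only exception [22]. Even the full distribution of the feature return is therefore insufficient for GPE in general. Theorem 3 shows that compact representations nevertheless exist far beyond the entropic case. For $\Lambda$-regular utilities, the features can be taken to be the policy's own values on random tasks. The theorem also shows that infinite differentiability is not enough. The proof is in Appendix A.5.

## 4 Conclusion

At any fixed risk level and temperature, polynomially many random source tasks determine near-optimal values and policies for a whole ball of targets. GPI cannot achieve this. The same construction gives GPE for every analytic shortfall utility, and no other smooth shortfall utility has a linear representation of polynomial dimension.

The results have limits. The control guarantee concerns the regularized objective. We count solved tasks rather than environment samples, and our constants are far too large for direct use. For fixed $\Lambda$ and $\varepsilon\to0$, the best exponent of $1/\varepsilon$ lies between orders $\Lambda$ and $\Lambda^2$, and we have not determined it.

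## A Proofs of Theoretical Results

### A.1 Perturbations of the Bellman Equation

**The tree.** Fix a root $(h,s)$ or $(h,s,a)$ and unroll the MDP into a finite tree. *Decision* steps draw $a\sim\pi_0$ and carry the utility $(e^{\eta x}-1)/\eta$, read as $x$ when $\eta=0$. *Transition* steps draw $s'\sim P$ and carry $u$. Each leaf receives a label $\Psi\in\mathbb R^d$:

- If $\gamma=1$, then $\Psi$ is the sum of the features on the path.
- If $\gamma<1$, each transition is followed by a *coin* step with utility $x$. With probability $1-\gamma$ the path ends there, with $\Psi=\phi(s,a,s')/(1-\gamma)$. Paths that survive every coin have $\Psi=0$.

Delete edges of probability zero and pad all paths to a common length $D$. Then $\|\Psi\|\le1$, and the utility $u_t$ of step $t$ is $\Lambda$-regular.

A *process* is a function on the nodes. We write $X_t$ for its value at depth $t$ and $\Delta X_t=X_{t+1}-X_t$. For a real leaf payoff $\xi$, define $Y=Y(\xi)$ by $Y_D=\xi$ and by requiring $u_t(\Delta Y_t)$ to have conditional mean zero at every node. By monotonicity and cash invariance, $Y$ is $1$-Lipschitz in $\xi$ for the maximum norm. Also $Y(0)=0$.

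At state and state-action nodes, $Y(w^\top\Psi)$ equals $V^w$ and $Q^w$ respectively, plus the reward collected since the root if $\gamma=1$. Its increment at a decision step is therefore $A^w$.

**Change of base.** Fix a *base* payoff $\xi$, with $Y=Y(\xi)$. Multiply each edge probability by $u_t'(\Delta Y_t)$ and renormalize at every node. Call the resulting law $\mathbb P_\xi$. Below, $\mathbb E$ and $\mathbb E_t$ denote expectation and conditional expectation under $\mathbb P_\xi$.

For a real payoff $G$, put $X[G]=Y(\xi+G)-Y(\xi)$. Subtracting the two Bellman equations shows that $X=X[G]$ solves

$$X_D=G,\qquad\mathbb E_tf_t(\Delta X_t)=0,\qquad\text{where } f_t(z)=\frac{u_t(\Delta Y_t+z)-u_t(\Delta Y_t)}{u_t'(\Delta Y_t)}.\tag{5}$$

The real solution is unique because $f_t$ is strictly increasing. With $\lambda_t=u_t''/u_t'$,

$$f_t(0)=0,\qquad f_t'(z)=\exp\int_0^z\lambda_t(\Delta Y_t+y)\,dy.\tag{6}$$

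**Norms.** For a complex process $X$, put $\langle X\rangle=|X_0|^2+\sum_t|\Delta X_t|^2$ and

$$\|X\|_1=\mathbb E\langle X\rangle^{1/2},\qquad\|X\|_2^2=\mathbb E\langle X\rangle,\qquad\|X\|_*^2=\max_{\text{nodes}}\Big(|X_t|^2+\mathbb E_t\sum_{i\ge t}|\Delta X_i|^2\Big).$$

Then $|X_0|\le\|X\|_1\le\|X\|_2\le\|X\|_*$, and $\|\cdot\|_2$ is a Hilbert norm. For variables $H_i$ determined at depth $i+1$, put $(\mathcal KH)_t=\mathbb E_t\sum_{i\ge t}H_i$.

**Lemma 1.** *If $\mathbb E_t\sum_{i\ge t}|H_i|\le c$ at every node, then $\|\mathcal KH\|_*\le\sqrt2\,c$. Also, $\|(\mathbb E_tG)_t\|_*\le\max|G|$.*

*Proof.* Expanding $|W_{i+1}|^2-|W_i|^2$ and summing gives, for any process $W$,

$$|W_t|^2+\mathbb E_t\sum_{i\ge t}|\Delta W_i|^2=\mathbb E_t|W_D|^2-2\operatorname{Re}\,\mathbb E_t\sum_{i\ge t}\overline{W_i}\,\mathbb E_i\Delta W_i.$$

For $W=\mathcal KH$ we have $W_D=0$, $|W_i|\le c$ and $\mathbb E_i\Delta W_i=-\mathbb E_iH_i$, so the right side is at most $2c^2$. For a martingale the last sum vanishes. ∎

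**Lemma 2 (Analyticity).** *Let $|\xi|\le1$ and $|G|\le1$. Then $z\mapsto X[zG]$ extends holomorphically to $|z|<1/(16\Lambda)$, with $\|X[zG]\|_*\le2|z|$.*

*Proof.* Since $|\Delta Y_t|\le2$, formula (6) extends $f_t$ holomorphically to $|z|<1/\Lambda$. On this disc, $R_t(z)=f_t(z)-z$ satisfies $|R_t'(z)|\le e^{\Lambda|z|}-1\le2\Lambda|z|$. Hence $|R_t(x)-R_t(y)|\le\Lambda(|x|+|y|)|x-y|$.

Let $\mathcal B=\{X:\|X\|_*\le1/(8\Lambda)\}$. Processes in $\mathcal B$ have increments of size at most $1/(4\Lambda)$. For $X,X'\in\mathcal B$, Cauchy–Schwarz gives

$$\mathbb E_t\sum_{i\ge t}|R_i(\Delta X_i)-R_i(\Delta X_i')|\le\tfrac14\|X-X'\|_*.\tag{7}$$

By Lemma 1, the map $X\mapsto(z\,\mathbb E_tG)_t+\mathcal K(R(\Delta X))$ is $\frac12$-Lipschitz on $\mathcal B$ and sends $0$ to a process of norm at most $|z|$. It therefore maps $\mathcal B$ into itself and has a fixed point of norm at most $2|z|$. The iterates from $0$ are holomorphic in $z$ and converge uniformly. For real $z$ the limit is real and solves (5) with terminal value $zG$, so it equals $X[zG]$. ∎

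The next estimate places no restriction on the size of either payoff.

**Lemma 3 (Energy).** *For all real $\xi$ and $G$, $\ \|X[G]\|_2^2\le2\Lambda^{-2}\,\mathbb E\sinh^2(\Lambda G)$.*

*Proof.* Let $X=X[G]$. For real $z$, (6) gives $e^{-\Lambda|z|}\le f_t'(z)\le e^{\Lambda|z|}$, and hence

$$1-e^{-\Lambda z}\le\Lambda f_t(z)\le e^{\Lambda z}-1.$$

By (5), both $Z^\pm=e^{\pm\Lambda X}$ are positive submartingales. Therefore $\mathbb E\sum_t|\Delta Z_t^\pm|^2\le\mathbb E(Z_D^\pm)^2-(Z_0^\pm)^2$. Since $\sinh'\ge1$,

$$\Lambda^2|\Delta X_t|^2\le|\Delta\sinh(\Lambda X)_t|^2\le\tfrac12\big(|\Delta Z_t^+|^2+|\Delta Z_t^-|^2\big).$$

Thus $\Lambda^2\,\mathbb E\sum_t|\Delta X_t|^2\le\mathbb E\cosh(2\Lambda G)-\cosh(2\Lambda X_0)$. The claim follows from $\cosh2x=1+2\sinh^2x\ge1+x^2$. ∎

We will use the following fact twice. If $|y|\le1/128$ and $\zeta=e^y/\mathbb E_te^y$, then

$$|\zeta-1|\le\tfrac1{50},\qquad\mathbb E_t(\zeta-1)^2\le\frac{\mathbb E_t(e^y-1)^2}{(\mathbb E_te^y)^2}\le4\,\mathbb E_ty^2.\tag{8}$$

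**Lemma 4 (Change of measure).** *Let $|\xi|\le1$, $|G|\le1/(512\Lambda)$ and $Z=d\mathbb P_{\xi+G}/d\mathbb P_\xi$. Then $\mathbb EZ^2\le2$ and $\mathbb EZ^{-1}\le2$.*

*Proof.* By Lemma 2, $X=X[G]$ has $\|X\|_*\le1/(256\Lambda)$. We have $Z=\prod_t\zeta_t$, where $\zeta_t=e^{y_t}/\mathbb E_te^{y_t}$ and $y_t=\log f_t'(\Delta X_t)$. Since $|y_t|\le\Lambda|\Delta X_t|\le1/128$, (8) gives $\mathbb E_t\sum_{i\ge t}(\zeta_i-1)^2\le128^{-2}$.

Let $p\in\{-1,2\}$. Then $|\zeta_t^p-1|\le3|\zeta_t-1|$. Because $\mathbb E_t\zeta_t=1$, also $|\mathbb E_t\zeta_t^p-1|\le2\,\mathbb E_t(\zeta_t-1)^2$. The process $F_t=\mathbb E_t\prod_{i\ge t}\zeta_i^p$ satisfies $F=1+\mathcal KH$ with

$$H_t=(\zeta_t^p-1)\Delta F_t+F_t(\mathbb E_t\zeta_t^p-1).$$

Lemma 1 and Cauchy–Schwarz give $\|F\|_*\le1+\sqrt2\,(3/128+2/128^2)\|F\|_*$. The norm is finite because the tree is finite. Hence $F_0\le\|F\|_*\le2$. ∎

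### A.2 The Error of One Batch

Fix a target $w$ and take the base $\xi=w^\top\Psi$. The $\omega_j$ are the Lagrange weights for evaluation at $0$ from the nodes $\sigma_j$. Thus $\sum_j\omega_jq(\sigma_j)=q(0)$ for every polynomial $q$ of degree at most $k$. Moreover,

$$|\omega_j|\le\frac{(2k)!/k!}{j!\,(k-j)!}=\binom{2k}{k}\binom kj,\qquad\text{so}\qquad\sum_j|\omega_j|\le8^k.\tag{9}$$

**Lemma 5 (Extrapolation).** *Let $G=g^\top\Psi$ with $g\sim\mathcal N(0,I_d)$. Then $\big\|\sum_j\omega_j\,\mathbf EX[\sigma_jG]\big\|_1\le2\cdot4^{-k}$.*

*Proof.* Let $\bar G$ be $G$ clipped to $[-M,M]$ at each leaf.

*The clipped payoff.* By Lemma 2, $\sigma\mapsto\mathbf EX[\sigma\bar G]$ is holomorphic on $|\sigma|<1/(16\Lambda M)=64\sigma_0$. It vanishes at $0$ and has $\|\cdot\|_*$-norm at most $1/8$. Since $\sigma_j\le2\sigma_0$, Cauchy's estimates bound its Taylor remainder after degree $k$, at each $\sigma_j$, by $\frac18\sum_{p>k}32^{-p}\le32^{-k}$. The weights annihilate the Taylor polynomial, so (9) gives

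$$\Big\|\sum_j\omega_j\,\mathbf EX[\sigma_j\bar G]\Big\|_1\le4^{-k}.$$

*The effect of clipping.* Fix $g$ and $\sigma=\sigma_j$. Put

$$W=X[\sigma G]-X[\sigma\bar G],\qquad\Gamma=(|G|-M)_+,\qquad Z=d\mathbb P_{\xi+\sigma\bar G}/d\mathbb P_\xi.$$

Then $W$ is the perturbation of the base $\xi+\sigma\bar G$ by a payoff of absolute value $\sigma\Gamma$. Apply Lemma 3 at that base. Since $\Lambda\sigma\le1\le\Lambda$, it gives $\mathbb E[Z\langle W\rangle]\le2\,\mathbb E[Z\sinh^2\Gamma]$. Lemma 4 applies because $\sigma M\le1/(512\Lambda)$. Two uses of Cauchy–Schwarz give

$$\|W\|_1^2\le\mathbb E[Z^{-1}]\;\mathbb E[Z\langle W\rangle]\le4\sqrt2\,(\mathbb E\sinh^4\Gamma)^{1/2}.$$

The law $\mathbb P_\xi$ on the right does not depend on $g$, so we may exchange $\mathbf E$ and $\mathbb E$. At each leaf, $G$ is a centered Gaussian of variance at most $1$. Since $M\ge4$,

$$\mathbf E\sinh^4\Gamma\le\frac18\int_0^\infty e^{4y}\,\frac{e^{-(M+y)^2/2}}{\sqrt{2\pi}}\,dy\le\frac{e^{-M^2/2}}{16}.$$

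Jensen's inequality now gives $\mathbf E\|W\|_1\le2e^{-M^2/8}=2e^{-4.5k}\le32^{-k}$. By (9), clipping contributes at most another $4^{-k}$. ∎

**Lemma 6.** *The process $\hat Y=\sum_{j,i}c_{ji}(w)\,Y(g_{ji}^\top\Psi)$ satisfies $\mathbf E\|\hat Y-Y(\xi)\|_1\le3\cdot4^{-k}$.*

*Proof.* Fix $j$. Let $g\sim\mathcal N(0,\sigma_j^2I_d)$, write $Y^g=Y(g^\top\Psi)$, and let $L$ be the unclipped exponential in (3). This is the likelihood ratio of $\mathcal N(w,\sigma_j^2I_d)$ to $\mathcal N(0,\sigma_j^2I_d)$. With $G$ as in Lemma 5, it follows that

$$\mathbf E[LY^g]=Y(\xi)+\mathbf EX[\sigma_jG],\qquad\mathbf EL^4=e^{6\|w\|^2/\sigma_j^2}\le B^{3/2}.$$

We have $Y^g=X[(g-w)^\top\Psi]-X[-\xi]$. At each leaf, $\mathbf E\cosh(2\Lambda(g-w)^\top\Psi)\le2e^{2\Lambda}$ and $\cosh(2\Lambda\xi)\le e^{2\Lambda}$. Lemma 3 therefore gives

$$(\mathbf E\|Y^g\|_2^2)^{1/2}\le J:=3e^\Lambda.\tag{10}$$

Since $0\le L-\min(L,B)\le L^2/B$, clipping $L$ changes the mean of $LY^g$ by at most $JB^{-1/4}$ in $\|\cdot\|_2$. Averaging $n$ independent copies of $\min(L,B)Y^g$ has expected error at most $BJ/\sqrt n\le JB^{-1/4}$ in this Hilbert norm.

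Sum these bounds with weights $\omega_j$, using $\sum_j\omega_j=1$, (9) and Lemma 5. The total is at most $2\cdot4^{-k}+2\cdot8^kJB^{-1/4}$. Finally, $B^{1/4}\ge e^{100\Lambda k}$, so

$$2\cdot8^kJB^{-1/4}\le4^{-k}.\tag{11}$$

This proves the lemma. ∎

### A.3 Proof of Theorem 1

We have $k=O(\log(1/\varepsilon))$, so the batch size is $(k+1)n=e^{O(\Lambda^2k)}=\varepsilon^{-O(\Lambda^2)}$. Put $\alpha=48\cdot4^{-k}$. Then $\alpha\le\varepsilon/128$ and $\Lambda\alpha\le1/256$.

**Part (a)** follows from Lemma 6 with root $(h,s,a)$.

**Reduction to a grid.** We have $\|\bar w\|\le1$ and $\|w-\bar w\|\le\varepsilon/4$. A volume comparison shows that $\bar w$ takes at most $(20/\varepsilon)^d$ values. The optimal values, and the values of any fixed policy, are $1$-Lipschitz in $w$. Indeed, they are computed from $w^\top\Psi$ by monotone, cash-invariant maps that do not depend on $w$. It therefore suffices to prove (b) and (c) on the grid with error $\alpha$. Each bad event below has probability at most $2e^{-cK}$ for an absolute $c>0$. The assumption on $K$ then permits a union bound over the grid and the at most $2N$ roots.

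**Part (b).** The map $g\mapsto Q_h^g(s,a)$ is $1$-Lipschitz. By Gaussian concentration [23] and (10), $Q_h^{g_{ji}}(s,a)$ has sub-Gaussian norm $O(J)$. Its product with a weight in $[0,B]$ has sub-Gaussian norm $O(BJ)$. By independence, (9) and (11), the centered estimate from one batch has sub-Gaussian norm $O(8^kBJ/\sqrt n)=O(4^{-k})$.

The average of $K$ batches is therefore within $4^{-k}$ of its mean, except with probability $2e^{-cK}$. Its bias is at most $3\cdot4^{-k}$ by Lemma 6.

**Part (c).** Fix a grid target $w$ and let $e=\operatorname{median}_b\hat A^{w,b}-A^w$. Write $e_t$ for its value at a decision step, and set $e_t=0$ at all other steps. Under $\mathbb P_\xi$, actions are drawn from $\pi^w$. The law below a state node is the same as in the tree rooted at that node.

*Step 1: most batches are accurate along most paths.* Fix a root. Call batch $b$ *good* on a path if $\langle\hat Y^b-Y(\xi)\rangle\le\alpha^2$ on that path. Let $p_b$ be the $\mathbb P_\xi$-probability that it is not good.

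The $p_b$ are independent and lie in $[0,1]$. Lemma 6 and Markov's inequality give $\mathbf Ep_b\le1/16$. By Hoeffding's inequality, their average is at most $1/8$ except with probability $e^{-K/128}$. Assume this holds for every root. Then, from every root, with $\mathbb P_\xi$-probability at least $1/2$, at least $3K/4$ batches are good.

In particular, at each root at least $3K/4$ batches estimate the root value within $\alpha$. Apply this to $(h,s)$ and to $(h,s,a)$. Since $K$ is odd, a strict majority of batches estimates $A_h^w(s,a)$ within $2\alpha$. Thus $|e|\le2\alpha$ everywhere.

*Step 2: errors do not accumulate.* Consider a path with at least $3K/4$ good batches. At each decision step, at least $K/2$ batches have advantage error of absolute value at least $|e_t|$. At least $K/4$ of these are good. Advantage errors are increments of $\hat Y^b-Y(\xi)$, so

$$\frac K4\sum_te_t^2\le\sum_{b\text{ good}}\langle\hat Y^b-Y(\xi)\rangle\le K\alpha^2.$$

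Hence $\mathbb P_\xi(\sum_te_t^2>4\alpha^2)\le1/2$ from every root.

Let $\mu$ be the maximum of $\mathbb E\sum_te_t^2$ over state roots. Stop when the partial sum first exceeds $4\alpha^2$. The stopped sum is at most $8\alpha^2$. Stopping occurs with probability at most $1/2$, and the conditional expectation of the remainder is at most $\mu$. Thus $\mu\le8\alpha^2+\mu/2$. It follows that, at every node,

$$\mathbb E_t\sum_{i\ge t}e_i^2\le16\alpha^2.\tag{12}$$

*Step 3: the loss of the policy.* At decision steps put

$$\zeta_t=\frac{\hat\pi}{\pi^w}=\frac{\exp(\eta e_t)}{\mathbb E_t\exp(\eta e_t)},\qquad\kappa_t=\tfrac1\eta\mathrm{KL}(\hat\pi\|\pi^w)\le\tfrac1\eta\mathbb E_t(\zeta_t-1)^2.$$

Set $\zeta_t=1$ and $\kappa_t=0$ elsewhere. Since $|\eta e_t|\le1/128$, (8) and (12) give

$$\mathbb E_t\sum_{i\ge t}(\zeta_i-1)^2\le64\eta^2\alpha^2,\qquad\mathbb E_t\sum_{i\ge t}\kappa_i\le64\eta\alpha^2.\tag{13}$$

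Substituting $\pi^w=\pi_0e^{\eta A^w}$ in the definition of $V^{w,\pi}$ gives, for any policy $\pi$,

$$V^{w,\pi}-V^w=\mathbb E_{a\sim\pi}[Q^{w,\pi}-Q^w]-\tfrac1\eta\mathrm{KL}(\pi\|\pi^w).\tag{14}$$

Let $X$ be the value-to-go of $\hat\pi$ minus the optimal value-to-go at each node. Then $X_D=0$. The process obeys (14) at decision steps and $\mathbb E_tf_t(\Delta X_t)=0$ at the others. Equivalently, $X=\mathcal K(H(X))$, where

$$H_t(X)=\begin{cases}(\zeta_t-1)\Delta X_t-\kappa_t&\text{at decision steps},\\ R_t(\Delta X_t)&\text{otherwise.}\end{cases}$$

By backward induction, this system has only one real solution.

By (7), (13) and Lemma 1, the map $\mathcal K\circ H$ has Lipschitz constant at most $\sqrt2(\frac14+8\eta\alpha)<\frac12$ on the real processes in $\mathcal B$. It sends $0$ to a process of norm at most $64\sqrt2\,\eta\alpha^2\le\alpha/2\le1/(16\Lambda)$. So it has a real fixed point of norm at most $\alpha$, which must be $X$. Hence $|V_h^{w,\hat\pi}(s)-V_h^w(s)|=|X_0|\le\alpha$. ∎

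### A.4 Proofs of Proposition 1 and Theorem 2(a)

*Proof of Proposition 1.* Let $w$ be uniform on $\{\pm d^{-1/2}\}^d$. Every state $j$ has the same optimal value, so

$$Q_0^w(s_0,+1)=\log\cosh(d^{-1/2})\in\big[\tfrac5{12d},\tfrac12\big].$$

Suppose a source policy $\pi$ has mean action $v_j$ in state $j$. By Pinsker's inequality, its KL cost there is at least $v_j^2/2$. For $\beta\le0$ the entropic utility is at most the mean. Therefore

$$Q_0^{w,\pi}(s_0,+1)\le\frac{v^\top w-\|v\|^2/2}{d}\le\frac{(v^\top w)^2}{2d\|v\|^2},$$

where the last expression is read as $0$ if $v=0$. By Hoeffding's inequality, it exceeds $1/(8d)$ with probability at most $2e^{-d/8}$. Hence, for some $w$, all source values are at most $1/(8d)$.

Action $-1$ has value $0$, and the logistic function has slope at least $1/5$ on $[0,\frac12]$. So GPI plays $+1$ with probability at least $1/(20d)$ below the optimal probability. By (14) and Pinsker's inequality, its loss is at least $2/(20d)^2$. ∎

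*Proof of Theorem 2(a).* We encode the classical AND–OR formula for parity. Let $d=2^q$ and $\gamma=1$, with actions $\pm1$ and uniform $\pi_0$. The targets are $w=x/\sqrt d$ for $x\in\{\pm1\}^d$. Write $\chi_I(x)=\prod_{i\in I}x_i$.

For each nonempty $I\subseteq\{1,\dots,d\}$ and each sign $y$, a state $(I,y)$ represents the claim $\chi_I(x)=y$.

- If $I=\{i\}$, both actions emit the feature $ye_i$ and lead to an absorbing state.
- Otherwise, fix a balanced partition $I=I_1\cup I_2$. Action $a$ leads to $(I_1,a)$ or $(I_2,ay)$, each with probability $1/2$.

Add an entry state $s_I$ that moves deterministically to $(I,+1)$. All other features vanish, and $T=q+1$. Then $\log N=O(d)$.

If a claim is true, some action makes both successor claims true. If it is false, every action leaves a false successor. With an exact maximum over actions and an exact minimum over successors, the value of $s_I$ would therefore be $\chi_I(x)/\sqrt d$.

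In (1), the soft maximum is below the maximum by at most $(\log2)/\Lambda$. The entropic utility is above the minimum by at most the same amount. There are at most $q$ rounds, so

$$|Q_0^w(s_I,a)-\chi_I(x)/\sqrt d|\le q/\Lambda.\tag{15}$$

Choose the largest $q$ with $\sqrt d\,(q+1)\le\Lambda/2$. Then $d=\Theta(\Lambda^2/\log^2\Lambda)$. After scaling by $\sqrt d$, a rank-$r$ representation with error $1/(2\Lambda)$ approximates the matrix $(\chi_I(x))_{I,x}$ within $1/2$ in each entry.

This matrix has $2^d-1$ orthogonal rows of squared norm $2^d$. By the Eckart–Young theorem,

$$(2^d-1-r)\,2^d\le\tfrac14(2^d-1)\,2^d.$$

Thus $r\ge\frac34(2^d-1)$. ∎

For the claim about normalization in Section 3.3, use the targets $w=x$ and $q=\lfloor\Lambda/4\rfloor$. All returns lie in $[-1,1]$, and (15) holds without the factor $1/\sqrt d$. The same rank bound follows at accuracy $1/4$.

### A.5 Proofs of Theorem 2(b) and Theorem 3

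Split the coordinates of $\mathbb R^{2m}$ into $m$ pairs. Let $\mathcal V_m$ be the set of the $4^m$ vectors with exactly one nonzero entry in each pair, equal to $\pm1$.

**Lemma 7.** *Let $f$ be Lipschitz on $[-1,1]$. Suppose there are $C_0>0$ and $p\ge0$ such that, for all large $m$, the matrix*
$$\big(f(v^\top x/m)\big)_{v\in\mathcal V_m,\ x\in\{\pm1\}^{2m}}$$
*is entrywise within $C_0/m$ of a matrix of rank at most $C_0m^p$. Then $f$ extends holomorphically to the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $2^{1/(p+2)}$.*

*Proof.* Put $\tau=C_0/m$ and $F(z)=f(\frac1m\sum_iz_i)$ on $\{\pm1\}^m$. In this proof, expectations and $L^2$ norms use uniform probability measures.

Suppose $F$ has uniform distance at least $2\tau$ from the polynomials of degree below $\ell$. By linear programming duality, there is a function $\nu$ with $\mathbb E|\nu|=1$ and $\mathbb E[\nu F]\ge2\tau$ whose Fourier coefficients $\hat\nu(I)$ vanish for $|I|<\ell$.

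Describe $v$ by its signs $y\in\{\pm1\}^m$ and positions $\iota\in\{1,2\}^m$. Define the kernel $\Xi(v,x)=\nu\big((y_ix_{i,\iota_i})_i\big)$. For any function $\varphi$ of $x$,

$$\mathbb E_x[\Xi(v,x)\varphi(x)]=\sum_I\hat\nu(I)\,\chi_I(y)\,\hat\varphi\big(\{(i,\iota_i):i\in I\}\big).$$

Square this and average over $y$ and $\iota$. Each squared Fourier coefficient of $\varphi$ appears at most once, with weight $\hat\nu(I)^22^{-|I|}\le2^{-\ell}$. Thus $\Xi$ has operator norm at most $2^{-\ell/2}$.

Let $\tilde F$ be the approximating matrix, of rank $r$. Its trace norm is at most $\sqrt r$ times its Hilbert–Schmidt norm, so

$$\tau\le\mathbb E[\Xi\tilde F]\le2^{-\ell/2}\sqrt r\,(\|f\|_\infty+\tau).$$

This forces $2^\ell=O(m^{p+2})$.

Now let $\ell$ be large and take $m=\lfloor c\,2^{\ell/(p+2)}\rfloor$, with $c>0$ small enough to violate this bound. Some polynomial of degree below $\ell$ is then within $2\tau$ of $F$. Averaging it over permutations gives a univariate polynomial $q$ of degree below $\ell$ that is within $2\tau$ of $f$ on the grid $\{-1,-1+2/m,\dots,1\}$.

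Markov's inequality states that $\|q'\|_\infty\le\ell^2\|q\|_\infty$ on $[-1,1]$. Since $\ell^2/m\to0$, it gives first $\|q\|_\infty=O(1)$ and then $\|f-q\|_\infty=O(\ell^2/m)$. The best uniform errors $E_\ell$ of degree-$\ell$ approximation therefore satisfy $\limsup E_\ell^{1/\ell}\le2^{-1/(p+2)}$.

Bernstein's theorem [24] states that if $\limsup E_\ell^{1/\ell}\le1/\varrho<1$, then $f$ is holomorphic inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. This gives the claim. ∎

The MDPs constructed below have $\gamma=1$, $d=2m$ and $\log N=O(m)$. We write $t=v^\top x/m$.

*Proof of Theorem 2(b).* For each $v\in\mathcal V_m$, take a state in which action $a=\pm1$ emits $av/\sqrt m$ and ends the episode. Precede it by a deterministic entry state, and let $\pi_0$ be uniform. For $w=x/\sqrt{2m}$, the entry state has $Q$-value

$$f(t)=\Lambda^{-1}\log\cosh(\Lambda t/\sqrt2).$$

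At $\varepsilon=1/m$, the assumed bound gives rank $O(m^{p+1})$. By Lemma 7, $f$ is holomorphic in an ellipse with semi-minor axis $\sinh\frac{\log2}{p+3}$. But $f'$ has a pole at $i\pi/(\sqrt2\Lambda)$. Hence $\frac{\log2}{p+3}\le\frac\pi{\sqrt2\Lambda}$, which gives $p+3\ge0.3\Lambda$. ∎

*Proof of Theorem 3.* Suppose $u$ is real analytic. Since $\rho_u[RX]=R\,\rho_{u(R\,\cdot)}[X]$, we may rescale to $R=1$ and accuracy $\varepsilon/R$. The function $u''/u'$ is holomorphic near $[-3,3]$. Redefine $u$ outside this interval by continuing $u''/u'$ as a constant on each side. The new utility is $\Lambda$-regular for some $\Lambda$.

Target values are unchanged, because their Bellman equations only evaluate $u$ on $[-2,2]$. Apply Theorem 1(b) with $\eta=0$ and accuracy $\min\{\varepsilon/R,1/(2\Lambda)\}$. This gives polynomial GPE, since $(d+\log N)/\varepsilon\ge2$ allows constants to be absorbed into $p$.

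Conversely, suppose $u$ admits polynomial GPE, and fix $R$. Consider a one-step MDP in which state $v\in\mathcal V_m$ emits $v/\sqrt m$ with probability $1/m$ and emits zero otherwise. For $w=Rx/\sqrt{2m}$, its value $Q\in[-R,R]$ solves

$$\tfrac1m\,u(Rt/\sqrt2-Q)+\big(1-\tfrac1m\big)\,u(-Q)=0.$$

Since $u'$ is bounded away from zero on compact sets, $Q=O(1/m)$. Taylor expansion then gives

$$m\,u'(0)\,Q=u(Rt/\sqrt2)+O(1/m),$$

uniformly in $t$. A representation of $Q$ with error $m^{-2}$ has rank $m^{O(1)}$, so Lemma 7 applies to $f(t)=u(Rt/\sqrt2)$. Thus $u$ is analytic on $(-R/\sqrt2,R/\sqrt2)$. Since $R$ was arbitrary, $u$ is analytic on $\mathbb R$. ∎
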